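\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\M}{\mathbb{M}}

\title{A Direct Proof of the Representation Theorem for\\ Selective Credibility-Limited Belief Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In selective credibility-limited belief update, each initially possible world weakens the epistemic input to a proxy and then moves to the most plausible credible worlds of that proxy. Aravanis and Koutras characterized these operators, over a finite propositional signature, by nine postulates. Their proof builds an auxiliary operator, checks eight postulates for it, and invokes the representation theorem of Ferm\'e et al.\ for credibility-limited update. We give a short proof of the same theorem that needs no auxiliary operator and no earlier representation result. The credible worlds are those that occur in some outcome. The order is read off the largest input in which each credible world is selected. The proxy is the disjunction of the input with its outcome. The same construction yields the characterizations of the two consistency-preserving sub-classes, and the theorem of Ferm\'e et al.\ becomes a corollary.
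\end{abstract}

\noindent\textbf{\textit{Keywords:}} Belief Update, Selective Acceptance, Credibility, Representation Theorems, Choice Functions

\section{Introduction}

Belief update describes how an agent's beliefs should follow a changing world. In the model of Katsuno and Mendelzon~\cite{km}, every world that the agent considers possible is replaced by its most plausible successors among the worlds of the epistemic input. \emph{Credibility-limited} (CL) update, due to Ferm\'e, Konieczny, Pino P\'erez, and Schwind~\cite{fkps}, admits only successors that are credible from the source world. \emph{Selective credibility-limited} (SCL) update, due to Aravanis and Koutras~\cite{ak}, also lets a source world weaken an input that has no credible realization. An instruction can then be carried out in part.

The main result on SCL update is a representation theorem for finite propositional signatures~\cite[Theorem~16]{ak}. Its harder direction must extract three objects from the postulates, for each source world: a credible set, a preorder, and a transformation function. The original proof, which is the only one we know of, obtains the first two indirectly. It defines a second operator, shows by case analysis that this operator satisfies the eight CL postulates, and applies the representation theorem of~\cite{fkps}. The construction of the preorder, including its transitivity, is thus left to that theorem. The proxies are then chosen among the witnesses of an existential postulate.

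This article proves the same theorem from the definitions. Fix a source world, and let $s(A)$ be the set of its successors under an input whose set of worlds is $A$. The whole construction is
\[
C=\bigcup_{A}s(A),\qquad y\prec x\ \text{ iff }\ y\notin U_x,\qquad F(A)=A\cup s(A),
\]
where $U_x$ is the largest set $A$ with $x\in s(A)\cap A$.

There are three simplifications. First, the order is built from the given operator. One application of one postulate shows that $y\notin U_x$ implies both $y\in C$ and $U_x\subseteq U_y$. The former conclusion says that non-credible worlds never displace credible ones, and the latter is transitivity. Second, the proxy $F(A)$ is given by a formula, which also serves for the maximal sub-class, where~\cite{ak} needs a second construction. Third, both directions are organized around one identity: $s(A)\cap A$ is the set of minimal credible worlds of $A$. It holds for every input, so inconsistent and non-credible inputs need almost no separate treatment.

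\paragraph{Roadmap.}
Section~\ref{sec_related} identifies the earlier ideas that the proof draws on. Sections~\ref{sec_prelude} and~\ref{sec_scl} fix the notation and recall the SCL framework. Section~\ref{sec_proof} proves the theorem. Section~\ref{sec_classes} deduces the characterizations of the two sub-classes and of CL update, and Section~\ref{sec_conclusion} concludes.

\section{Related Work}
\label{sec_related}

The theorem belongs to non-prioritized belief change, while our method comes largely from the theory of choice functions. We describe the debts to both. None of the results mentioned here is assumed later.

The SCL framework and the statements of Theorem~\ref{thm_main} and Corollary~\ref{cor_classes} are due to Aravanis and Koutras~\cite{ak}. Credible faithful assignments and Corollary~\ref{cor_cl} are due to Ferm\'e \emph{et al.}~\cite{fkps}. Transformation functions and proxy success go back to the selective revision of Ferm\'e and Hansson~\cite{fh}. Our right-to-left implication condenses the verification in~\cite{ak}. Our proxy generalizes one used in~\cite[Section~8]{ak} for particular operators, namely the disjunction of the input with the description of a single world.

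A choice function satisfies $s(A)\subseteq A$ for every $A$. For such functions, conditions (S6) and (S8) below are Sen's $\alpha$ and $\gamma$~\cite{sen}. The set $U_x$ consists of the alternatives to which $x$ is revealed preferred, and step~(4) of our proof is Sen's argument. Schwartz~\cite{schwartz} characterized choice by a transitive strict preference, and Lehmann~\cite[Section~5.2]{lehmann} records the corresponding fact when choices may be empty. Brandt and Dong~\cite[Proposition~2]{bd}, in proving a result of Tyson~\cite{tyson}, obtain transitivity by adding one alternative to a menu. Step~(5) is a variant of that device, applied to the largest menu $U_x$.

The functions that arise in SCL update are not choice functions, since $s(A)$ may be non-empty and lie outside $A$. The point of the present proof is that the revealed-preference argument can nevertheless be run on them directly, and that it then accounts for the credibility limit and the order together.

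\section{Formal Prelude}
\label{sec_prelude}

As in~\cite{ak}, $\mathcal L$ is the classical propositional language over a finite non-empty set of atoms, and $\M$ is its finite set of worlds. We write $[\varphi]$ and $[\Gamma]$ for the worlds of a sentence and of a set of sentences, $\models$ for entailment, $\equiv$ for equivalence, and $Cn$ for closure under consequence. A \emph{theory} is a set $K=Cn(K)$. It is \emph{complete} if $[K]=\{w\}$ for some $w$, and it is then denoted by $Cn(w)$. We put $K+\varphi=Cn(K\cup\{\varphi\})$. An \emph{update operator} $\diamond$ assigns a theory $K\diamond\varphi$ to each theory $K$ and sentence $\varphi$.

Every subset of $\M$ has the form $[\varphi]$. For theories, $K\subseteq K'$ iff $[K']\subseteq[K]$, and $\varphi\in K$ iff $[K]\subseteq[\varphi]$. Moreover, $[K\cap K']=[K]\cup[K']$ and $[Cn(K\cup K')]=[K]\cap[K']$. We say that $A$ \emph{meets} $B$ if $A\cap B\neq\varnothing$.

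A \emph{preorder} $\preceq$ is a reflexive and transitive relation, and $y\prec x$ means that $y\preceq x$ and $x\not\preceq y$. The set $\min(A,\preceq)$ consists of those $x\in A$ for which no $y\in A$ has $y\prec x$. We need the following standard facts, the last of which is also Lemma~1 of~\cite{ak}.

\begin{lemma}\label{lem_min}
Let $\preceq$ be a preorder over $C\subseteq\M$, and put $m(A)=\min(A\cap C,\preceq)$. For all $A,B\subseteq\M$:
\begin{itemize}
\item[(a)] $m(A)\neq\varnothing$ iff $A$ meets $C$;
\item[(b)] $m(A)\cap B\subseteq m(A\cap B)$ and $m(A)\cap m(B)\subseteq m(A\cup B)$;
\item[(c)] if $m(A)\subseteq B$ and $m(B)\subseteq A$, then $m(A)=m(B)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) holds by finiteness, and (b) by the definition of minimality. In (c), a world $x\in m(A)\setminus m(B)$ would be a non-minimal element of $B\cap C$. By finiteness, $y\prec x$ for some $y\in m(B)\subseteq A\cap C$, contradicting $x\in m(A)$. So $m(A)\subseteq m(B)$, and symmetry gives equality.
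\end{proof}

\section{Selective Credibility-Limited Belief Update}
\label{sec_scl}

We recall from~\cite{ak} the two descriptions whose equivalence is to be proved.

\subsection{Semantic Characterization}

\begin{definition}[Credible Faithful Assignment, \cite{fkps}]
A credible faithful assignment gives each world $w$ a set $C_w\subseteq\M$ containing $w$, and a preorder $\preceq_w$ over $C_w$ in which $w\prec_w x$ for all $x\in C_w\setminus\{w\}$.
\end{definition}

A \emph{pointwise transformation assignment} gives each world $w$ a function $f_w:\mathcal L\to\mathcal L$. The relevant properties, required for all $w$, $\varphi$, and $\psi$, are the following.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l p{11.5cm}}
\textbf{(F1)} & $\varphi\models f_w(\varphi)$.\\
\textbf{(F2)} & $\varphi\equiv\psi$ implies $f_w(\varphi)\equiv f_w(\psi)$.\\
\textbf{(F3)} & $f_w(f_w(\varphi))\equiv f_w(\varphi)$.\\
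\textbf{(F4)} & $f_w(\varphi)\equiv\varphi$ whenever $[\varphi]$ meets $C_w$.
\end{tabular}
\end{center}

\begin{definition}[SCL Representation, \cite{ak}]
An SCL representation of an update operator $\diamond$ consists of a credible faithful assignment and a pointwise transformation assignment satisfying (F1)--(F4) such that, for all theories $K$ and sentences $\varphi$,
\[
[K\diamond\varphi]=\bigcup_{w\in[K]}\min\big([f_w(\varphi)]\cap C_w,\preceq_w\big). \tag{SCL}
\]
\end{definition}

\subsection{Axiomatic Characterization}

We call the following nine conditions the \emph{SCL postulates}, keeping the labels of~\cite{ak}.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l p{12cm}}
$\mathbf{(K\diamond1)}$ & $K\diamond\varphi=Cn(K\diamond\varphi)$.\\
$\mathbf{(K\diamond2)^S}$ & For complete $K$, some $\psi$ satisfies $\varphi\models\psi$, $\psi\in K\diamond\varphi$, and $K\diamond\psi=K\diamond\varphi$.\\
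$\mathbf{(K\diamond3)}$ & $\varphi\in K$ implies $K\diamond\varphi=K$.\\
$\mathbf{(K\diamond5)}$ & $\varphi\equiv\psi$ implies $K\diamond\varphi=K\diamond\psi$.\\
$\mathbf{(K\diamond6)^S}$ & $\varphi\in K\diamond\varphi$ implies $K\diamond(\varphi\wedge\psi)\subseteq(K\diamond\varphi)+\psi$.\\
$\mathbf{(K\diamond7)}$ & $\psi\in K\diamond\varphi$ and $\varphi\in K\diamond\psi$ imply $K\diamond\varphi=K\diamond\psi$.\\
$\mathbf{(K\diamond8)^S}$ & For complete $K$, $\varphi\in K\diamond\varphi$ and $\psi\in K\diamond\psi$ imply\newline $K\diamond(\varphi\vee\psi)\subseteq Cn\big((K\diamond\varphi)\cup(K\diamond\psi)\big)$.\\
$\mathbf{(K\diamond9)}$ & For consistent $K$, $K\diamond\varphi=\bigcap_{w\in[K]}\big(Cn(w)\diamond\varphi\big)$.\\
\textbf{(LC)} & For complete $K$, $\varphi\in K\diamond\varphi$ and $\neg\psi\notin K\diamond\varphi$ imply $\psi\in K\diamond\psi$.
\end{tabular}
\end{center}

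\section{The Representation Theorem}
\label{sec_proof}

We first rewrite both descriptions in terms of sets of worlds. After that, the proof concerns one source world at a time.

\subsection{Successor Functions}
\label{subsec_succ}

Maps $s_w:2^{\M}\to2^{\M}$, one for each world $w$, are \emph{successor functions} for $\diamond$ if
\[
[K\diamond\varphi]=\bigcup_{w\in[K]}s_w([\varphi])\qquad\text{for all $K$ and $\varphi$}. \tag{P}
\]
In that case, $s_w([\varphi])=[Cn(w)\diamond\varphi]$. Consider the following conditions on $s=s_w$, where $A$ and $B$ range over subsets of $\M$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l p{11.5cm}}
\textbf{(S2)} & For each $A$, there is $B\supseteq A\cup s(A)$ with $s(B)=s(A)$.\\
\textbf{(S3)} & If $w\in A$, then $s(A)=\{w\}$.\\
\textbf{(S6)} & If $s(A)\subseteq A$, then $s(A)\cap B\subseteq s(A\cap B)$.\\
\textbf{(S7)} & If $s(A)\subseteq B$ and $s(B)\subseteq A$, then $s(A)=s(B)$.\\
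\textbf{(S8)} & If $s(A)\subseteq A$ and $s(B)\subseteq B$, then $s(A)\cap s(B)\subseteq s(A\cup B)$.\\
\textbf{(SL)} & If $s(B)\subseteq B$ and $A$ meets $s(B)$, then $s(A)\subseteq A$.
\end{tabular}
\end{center}

\begin{lemma}\label{lem_sets}
An update operator satisfies the SCL postulates iff it has successor functions that all satisfy these six conditions.
\end{lemma}

\begin{proof}
Under the postulates, $s_w([\varphi])=[Cn(w)\diamond\varphi]$ is well defined by $(K\diamond5)$. Condition (P) follows from $(K\diamond9)$ for consistent $K$, and from $(K\diamond3)$ for $K=\mathcal L$. Conversely, (P) implies $(K\diamond5)$ and $(K\diamond9)$, and every update operator satisfies $(K\diamond1)$.

Given (P), the six conditions are the other six postulates for $K=Cn(w)$, written with sets of worlds. Of these postulates, only $(K\diamond3)$, $(K\diamond6)^S$, and $(K\diamond7)$ also concern other theories $K$. Their hypotheses have the form $[K]\subseteq X$ or $[K\diamond\chi]\subseteq X$, so they pass from $K$ to $Cn(w)$ for each $w\in[K]$. Their conclusions pass back to $K$ on taking the union over $w\in[K]$.
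\end{proof}

The semantics translates in the same way. A function $f_w$ satisfying (F2) induces a map $F_w:2^{\M}\to2^{\M}$ by $F_w([\varphi])=[f_w(\varphi)]$, and every map on $2^{\M}$ is induced by such a function. Properties (F1), (F3), and (F4) become, respectively,
\[
A\subseteq F_w(A),\qquad F_w(F_w(A))=F_w(A),\qquad F_w(A)=A\ \text{ if $A$ meets $C_w$}.
\]
With $m_w(A)=\min(A\cap C_w,\preceq_w)$, condition (SCL) says that the maps $A\mapsto m_w(F_w(A))$ are successor functions for $\diamond$.

\subsection{Statement and Proof}

\begin{theorem}[{\cite[Theorem~16]{ak}}]\label{thm_main}
An update operator satisfies the SCL postulates iff it has an SCL representation.
\end{theorem}

\begin{proof}
We use the translation of Subsection~\ref{subsec_succ}, fix a world $w$, and omit the subscript $w$.

\medskip
\noindent\underline{\textbf{Right-to-left implication.}}
Let $s(A)=m(F(A))$, so that $s(A)\subseteq C$. By (F4) and Lemma~\ref{lem_min}(a),
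\[
s(A)=m(A)\neq\varnothing\qquad\text{if $A$ meets $C$}. \tag{1}
\]
If $A$ does not meet $C$, then $s(A)\cap A$ and $m(A)$ are both empty. Hence
\[
s(A)\cap A=m(A)\qquad\text{for every $A$}. \tag{2}
\]
We check the six conditions of Lemma~\ref{lem_sets}.
\begin{itemize}
\item For (S2), take $B=F(A)$ and use (F1) and (F3).
\item For (S3), if $w\in A$, then $s(A)=m(A)=\{w\}$ by (1) and faithfulness.
\item For (S6) and (S8), identity (2) gives $m(X)\subseteq s(X)$ for all $X$, with equality when $s(X)\subseteq X$. Both conditions therefore follow from Lemma~\ref{lem_min}(b).
\item For (S7), there is nothing to prove if $s(A)$ and $s(B)$ are both empty, so by symmetry let $s(A)\neq\varnothing$. Then $B$ meets $C$, and $s(B)=m(B)\neq\varnothing$ by (1). Hence $A$ meets $C$, and $s(A)=m(A)$. Now apply Lemma~\ref{lem_min}(c).
\item For (SL), a set $A$ that meets $s(B)$ meets $C$, so $s(A)=m(A)\subseteq A$ by (1).
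\end{itemize}

\medskip
\noindent\underline{\textbf{Left-to-right implication.}}
Let $s$ satisfy the six conditions. We construct $C$, $\preceq$, and $F$ such that $s(A)=m(F(A))$ for all $A$.

\paragraph{Construct the Credible Set.}
Put $C=\bigcup_{A\subseteq\M}s(A)$. It contains $w$ by (S3). Moreover,
\[
s(A)\subseteq A\qquad\text{if $A$ meets $C$}. \tag{3}
\]
Indeed, $A$ then meets some $s(B)$. By (S2) we may choose $B$ with $s(B)\subseteq B$, and (SL) applies.

\paragraph{Construct the Preorder.}
For $x\in C$, consider the sets $A$ with $x\in s(A)\cap A$. There is at least one, by (S2). Each satisfies $s(A)\subseteq A$, by (3), so the union of any two is again such a set, by (S8). As $\M$ is finite, there is a largest one, which we call $U_x$. Thus $x\in s(U_x)\subseteq U_x$, and
\[
\text{for $x\in A\cap C$,}\qquad x\in s(A)\quad\text{iff}\quad A\subseteq U_x. \tag{4}
\]
The forward direction holds by the choice of $U_x$. For the converse, (S6) gives $x\in s(U_x)\cap A\subseteq s(U_x\cap A)=s(A)$.

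The key step is that
\[
\text{if $x\in C$ and $y\in\M\setminus U_x$, then $y\in C$ and $U_x\subseteq U_y$}. \tag{5}
\]
To see this, put $A=U_x\cup\{y\}$. By (4), $x\notin s(A)$, so $s(A)\neq s(U_x)$. Since $s(U_x)\subseteq A$, condition (S7) forces $s(A)\not\subseteq U_x$. But $s(A)\subseteq A$ by (3), so $y\in s(A)$. Hence $y\in C$, and $A\subseteq U_y$ by (4).

For $x,y\in C$, define $y\prec x$ iff $y\notin U_x$. This relation is irreflexive, since $x\in U_x$. It is transitive, since $z\prec y\prec x$ gives $z\notin U_y\supseteq U_x$ by (5). Its reflexive closure $\preceq$ is therefore a partial order over $C$ with strict part $\prec$. It is faithful: if $x\in C\setminus\{w\}$, then $x\in s(U_x)$ and (S3) give $w\notin U_x$, that is, $w\prec x$.

By (5), the worlds outside $U_x$ are exactly the worlds $y\in C$ with $y\prec x$. So (4) says that a world of $A\cap C$ belongs to $s(A)$ iff it is minimal in $A\cap C$. As $s(A)\subseteq C$, we obtain
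\[
s(A)\cap A=m(A)\qquad\text{for every $A$}. \tag{6}
\]

\paragraph{Construct the Transformation.}
Put $F(A)=A\cup s(A)$. We claim that
\[
s\big(A\cup s(A)\big)=s(A). \tag{7}
\]
This is trivial if $s(A)=\varnothing$. Otherwise $F(A)$ meets $C$. Taking $B$ as in (S2) and using (3), we have $s(F(A))\subseteq F(A)\subseteq B$ and $s(B)=s(A)\subseteq F(A)$. By (S7), $s(F(A))=s(B)=s(A)$.

\paragraph{Verify (F1)--(F4) and Condition (SCL).}
Property (F1) is immediate, and (F2) holds for any $f$ that induces $F$. Property (F3) follows from (7), as $F(F(A))=F(A)\cup s(A)=F(A)$. Property (F4) is (3). Finally, (6) and (7) give
\[
m(F(A))=s(F(A))\cap F(A)=s(A)\cap F(A)=s(A). \qedhere
\]
\end{proof}

We call the representation just constructed \emph{canonical}. Its proxies are the logically strongest possible, since in any SCL representation $F_w(A)$ contains both $A$ and $s_w(A)$.

\section{Well-Behaved Classes and CL Belief Update}
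\label{sec_classes}

Three further representation theorems follow by inspecting the canonical representation.

\subsection{Consistency-Preserving and Maximal Operators}

The two sub-classes studied in~\cite[Section~7]{ak} involve the following postulates and properties. Note that $(K\diamond2)^{SM}$ implies $(K\diamond2)^S$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l p{11.5cm}}
$\mathbf{(K\diamond4)}$ & $K\diamond\varphi$ is consistent whenever $K$ is consistent and $\varphi$ is consistent.\\
$\mathbf{(K\diamond2)^{SM}}$ & For complete $K$, there is a sentence $\psi$ as in $(K\diamond2)^S$ such that $\psi\models\chi$ whenever $\varphi\models\chi$, $\chi\models\psi$, and $\chi\in K\diamond\chi$.\\
\textbf{(F5)} & $[f_w(\varphi)]$ meets $C_w$ whenever $\varphi$ is consistent.\\
\textbf{(F6)} & $f_w(\varphi)\models\chi$ whenever $\varphi\models\chi$, $\chi\models f_w(\varphi)$, and $[\chi]$ meets $C_w$.
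\end{tabular}
\end{center}

\begin{corollary}[\cite{ak}]\label{cor_classes}
An update operator satisfies the SCL postulates and $(K\diamond4)$ iff it has an SCL representation satisfying (F5). It satisfies the SCL postulates, $(K\diamond4)$, and $(K\diamond2)^{SM}$ iff it has an SCL representation satisfying (F5) and (F6).
\end{corollary}

\begin{proof}
By Theorem~\ref{thm_main}, only the additional conditions need attention. By (P), postulate $(K\diamond4)$ says that $s_w(A)\neq\varnothing$ for all $w$ and all $A\neq\varnothing$. In every representation, this is equivalent to (F5), by Lemma~\ref{lem_min}(a).

Postulate $(K\diamond2)^{SM}$ says that the set $B$ in (S2) can always be chosen so that
\[
A\subseteq X\subseteq B\ \text{ and }\ s(X)\subseteq X\quad\text{imply}\quad X=B. \tag{8}
\]
Suppose that it holds. By (7), we may take $X=A\cup s(A)$ in (8), so $B$ is the canonical proxy $F(A)$. Then (3) and (8) give (F6) for the canonical representation.

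Conversely, take any representation satisfying (F6), and put $B=A\cup s(A)\subseteq F(A)$. By (7), this set is a witness for (S2). Let $X$ satisfy the hypotheses of (8). If $X=A$, then $s(A)\subseteq A$, so $X=B$. Otherwise $X$ meets $s(A)\subseteq C$, and (F6) gives $X=F(A)\supseteq B$. Thus (8) holds.
\end{proof}

\subsection{CL Belief Update as a Special Case}

The success postulate $(K\diamond2)$ requires $\varphi\in K\diamond\varphi$. Postulates $(K\diamond6)$ and $(K\diamond8)$ are $(K\diamond6)^S$ and $(K\diamond8)^S$ with the hypotheses $\varphi\in K\diamond\varphi$ and $\psi\in K\diamond\psi$ deleted. We can now deduce the result on which the original proof of Theorem~\ref{thm_main} rests.

\begin{corollary}[\cite{fkps}]\label{cor_cl}
An update operator satisfies $(K\diamond1)$--$(K\diamond3)$ and $(K\diamond5)$--$(K\diamond9)$ iff there is a credible faithful assignment such that, for all $K$ and $\varphi$,
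\[
[K\diamond\varphi]=\bigcup_{w\in[K]}\min\big([\varphi]\cap C_w,\preceq_w\big). \tag{CL}
\]
\end{corollary}

\begin{proof}
Success implies $(K\diamond2)^S$ and (LC), and makes $(K\diamond6)^S$ and $(K\diamond8)^S$ equivalent to $(K\diamond6)$ and $(K\diamond8)$. So the listed postulates amount to the SCL postulates together with success. Under success, the canonical proxy is $A\cup s(A)=A$, and (SCL) becomes (CL). Conversely, (CL) implies success and is an SCL representation in which every $f_w$ is the identity.
\end{proof}

\section{Conclusion}
\label{sec_conclusion}

Over a finite propositional signature, all three components of an SCL representation can be read directly from the operator. The outcomes give the credible set, the sets $U_x$ give the order, and the union of an input with its outcome gives the proxy. This proves the theorem of Aravanis and Koutras for all theories and inputs, including inconsistent ones, without passing through CL update.

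Finiteness was used to define every set of worlds by a sentence, to turn intersections of theories into unions of worlds, and to guarantee that minimal worlds and the largest sets $U_x$ exist. An extension to infinite languages would have to replace these steps, and is not attempted here.

\end{document}
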